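# Simultaneous input & state estimation, singular disturbances and unstable zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous input and state estimation recovers the state and unknown input of a linear system with an error that does not depend on the size of that input. The standard algorithms are stable only when the system's zeros lie inside the unit circle. We ask when a causal nonlinear filter can keep the error bounded, uniformly in the size of the input, despite unstable zeros. The system is time-invariant, has Gaussian noises, and satisfies the usual observability, reachability and full-rank conditions.

For an i.i.d. disturbance of known law and arbitrarily large scale, some moment of the error can be kept bounded if and only if a normalized small-scale Fisher information stays bounded below in the input directions of the unstable zeros. With one input, this says that the upper MMSE dimension of the law is below one. A single atom suffices.

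We then determine exactly which moments can be bounded for two classes of disturbance. Here we assume that no zero lies on the unit circle and that no ratio of distinct unstable zeros is a root of unity. Let $\Lambda>1$ be the largest modulus of a zero. If the disturbance is i.i.d., with a discrete law mixed with a density of weight $\rho$, the $q$th moment can be bounded if and only if $\rho\Lambda^q<1$. If it takes arbitrary values at Bernoulli times of rate $\rho$ and vanishes otherwise, the condition is $\rho<1/2$ and $2\sqrt{\rho(1-\rho)}\,\Lambda^q<1$. One filter attains both thresholds, and it uses only the system matrices.

## 1 Introduction

Simultaneous Input and State Estimation (SISE) reconstructs the state $x_t$ and an unmeasured disturbance $d_t$ of a linear system from its output $y_t$. The algorithms originate with Kitanidis [2] and were developed in [3,4]. Their attraction is that the error is set by the process and measurement noises alone, however large $d_t$ may be. Bitmead, Hovd and Abooshahab [5] identified stable SISE with the Kalman filter for a white disturbance whose variance $D$ tends to infinity. Abooshahab, Alyaseen, Bitmead and Hovd [1] showed that SISE inverts the $d_t$-to-$y_t$ system and is stable exactly when that system has no unstable zero. For completely arbitrary disturbances, this is the classical obstruction of Hautus [6].

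The authors of [1] also ask what should be done when the condition fails. One may accept a delay, as Marro and Zattoni [7] do. Or one may mirror the offending zeros, by the singular Kalman filter or the inner-outer factorization proposed in [1]. Mirroring gives a stable recursion, but its state error grows with the disturbance. Consider the system which, apart from noise, is
$$y_t=d_{t-1}-2d_{t-2},\qquad x_t=(d_{t-1},d_{t-2}).\tag{1}$$
For white $d_t$ of variance $D$, the stationary linear innovation has variance $4D$, and its covariance with $d_{t-1}$ is $D$. So every linear filter leaves a steady-state error variance of at least $3D/4$ in the first state. The inner-outer filter tracks the state of the outer factor, which differs from that of the plant. We ask whether, and for which disturbances, a nonlinear filter can restore the original guarantee of SISE without added delay.

Many unknown inputs are far from Gaussian. Rainfall, one of the examples in [1], is exactly zero on dry days, and a switched load revisits a few values. Nonlinear methods are known to help in such cases. Kanter [10] and Shepp, Slepian and Wyner [11] study the gain from nonlinear prediction of moving averages. Forney [12] treats known finite alphabets, and Kormylo and Mendel [13] give algorithms for Bernoulli–Gaussian inputs. Finite-horizon recovery of sparse inputs is studied in [14] and surveyed in [15].

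Closest in aim is van Handel [9], who extends the perfect-filtering theorem of Kwakernaak and Sivan [8]. He characterizes abstractly when a nonlinear filter becomes exact at small noise, with explicit criteria for finite-state and linear Gaussian signals. In our scaling that property asks for an error $o(\sqrt D)$, whereas we require $O(1)$. Closest in form are the critical probabilities for Kalman filtering with intermittent observations [16,17], where the filter is told which measurements are usable. We know of no earlier necessary and sufficient condition for the SISE guarantee in the presence of unstable zeros.

### Contributions & organization

Section 2 defines stability uniformly over a class of disturbances. Section 3 treats zero direct feedthrough. Theorem 1 characterizes the i.i.d. laws for which a stable filter exists. Under a further condition on the zeros, Theorems 2 and 3 give sharp moment thresholds for two classes of disturbance, attained by a filter that has no disturbance model. Section 4 transfers the results to full-rank feedthrough. Section 5 relates them to surplus and intermittent measurements, and Section 6 concludes. The longer proofs are in the Appendix.

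## 2 Problem statement

Consider, for $t\ge0$,
$$x_{t+1}=Ax_t+Gd_t+w_t,\qquad y_t=Cx_t+Hd_t+v_t,\tag{2}$$
with $x_t\in\mathbb R^n$, $d_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The initial state and the white noises $\{w_t\}$, $\{v_t\}$ are zero-mean Gaussian, mutually independent, and independent of $\{d_t\}$. The noise covariances are $Q$ and $R$.

**Assumption 1.** $[A,C]$ is observable, $[A,Q^{1/2}]$ is reachable, and $R>0$.

A *zero* is a number $z\in\mathbb C$ for which
$$za=Aa+Gb,\qquad Ca+Hb=0\tag{3}$$
has a solution $(a,b)\ne0$. Observability forces $b\ne0$. The zero is *unstable* if $|z|\ge1$. Under the rank conditions imposed below, Theorems 1–4 of [1] amount to saying that SISE is stable exactly when there is no unstable zero.

We suppose throughout that an unstable zero exists. Let $\Lambda\ge1$ be the largest modulus of a zero. Let $\mathcal B\subset\mathbb C^m$ be the compact set of unit vectors $b$ that occur in (3) with $|z|\ge1$.

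A *filter* is a sequence of measurable functions $\hat x_{t|t}$ of $\mathbf Y^t=\{y_0,\dots,y_t\}$. For $q>0$, it is *$q$-stable* on a class of disturbances if
$$\sup_{\{d_t\}\text{ in the class}}\ \sup_{t\ge0}\ E|x_t-\hat x_{t|t}|^q<\infty .$$
The case $q=2$ is the bounded-covariance notion of [1]. We use two classes.

- $\mathcal I(\mu)$ consists of the sequences $d_t=\sqrt D\,\delta_t$ with $D>0$, where the $\delta_t$ are i.i.d. with law $\mu$. No moments of $\mu$ are assumed. An *informed* filter is allowed to depend on $\mu$ and $D$.
- $\mathcal S(\rho)$ consists of all random sequences for which there are i.i.d. flags $\beta_t\in\{0,1\}$, with $P(\beta_t=1)=\rho$, such that $d_t=0$ whenever $\beta_t=0$. The other values of $d_t$ are unrestricted and may depend on the whole flag sequence. The flags are not observed.

## 3 Zero direct feedthrough

Let $H=0$, with the structural condition of [3].

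**Assumption 2.** $\operatorname{rank}CG=m$.

Let $M$ be the pseudoinverse of $CG$, and put $K=-MCA$ and $\bar A=A+GK$. For $p=m$, $\bar A$ is the SISE system matrix of [1]. Any state estimate yields an input estimate
$$\hat d_{t|t+1}=M(y_{t+1}-CA\hat x_{t|t})=d_t-K(x_t-\hat x_{t|t})+\nu_t,\tag{4}$$
where $\nu_t=M(Cw_t+v_{t+1})$. A $q$-stable state estimate therefore gives a $q$-stable input estimate, and we discuss only the state.

### 3.1 The inverse system and its drift

Equation (3) is equivalent to $\bar Aa=za$, $Ca=0$, $b=Ka$. Let $\mathcal V$ be the largest $\bar A$-invariant subspace of $\ker C$ on which all eigenvalues have modulus at least one. Let $Z$ be the restriction of $\bar A$ to $\mathcal V$. Its eigenvalues are the unstable zeros, and $[Z,K]$ is observable.

The pair induced by $[\bar A,C]$ on $\mathbb R^n/\mathcal V$ is detectable. Choose $L$ so that $\bar A-LC$ is stable on this quotient, and run, from $\bar x_0=0$,
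$$\bar d_t=M(y_{t+1}-CA\bar x_t),\qquad \bar x_{t+1}=A\bar x_t+G\bar d_t+L(y_t-C\bar x_t).\tag{5}$$
This inverse is unstable. Its *drift* $\xi_t$ is the orthogonal projection of $x_t-\bar x_t$ onto $\mathcal V$. For a candidate value $\vartheta\in\mathcal V$ of the drift, define the corrected input estimates
$$u_k(\vartheta)=\bar d_{t-k}+KZ^{-k}\vartheta,\qquad 1\le k\le t .$$
They are computable from $\mathbf Y^t$.

**Lemma 1.** *Under Assumptions 1 and 2,*
$$u_k(\vartheta)=d_{t-k}+KZ^{-k}(\vartheta-\xi_t)+e_k .\tag{6}$$
*The vectors $x_t-\bar x_t-\xi_t$, $e_k$ and $Z^{-t}\xi_t$ are zero-mean Gaussian and do not depend on the disturbance. Their root-mean-square sizes are at most $\kappa$, $\kappa k^n$ and $\kappa(1+t)^n$ respectively, for a constant $\kappa$.*

It remains to recognize the drift from its effect on the recent input estimates.

### 3.2 Disturbances of known law

Let $\delta\sim\mu$, and let $\eta$ be an independent standard Gaussian vector in $\mathbb R^m$. Define
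$$J(\sigma)=\operatorname{cov}\big(E[\eta\mid\delta+\sigma\eta]\big)=I-\sigma^{-2}E\operatorname{cov}(\delta\mid\delta+\sigma\eta).$$
Then $0\le J(\sigma)\le I$, and $\sigma^{-2}J(\sigma)$ is the Fisher information matrix of $\delta+\sigma\eta$.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent for any law $\mu$.*

1. *For some $q>0$, there is an informed filter that is $q$-stable on $\mathcal I(\mu)$.*
2. *There is an informed filter whose error is bounded in probability, uniformly in $t$ and $D$.*
3. *The law satisfies*
$$\liminf_{\sigma\to0}\ \min_{b\in\mathcal B}\ b^*J(\sigma)b>0.\tag{7}$$

The theorem allows repeated zeros and zeros on the unit circle. The system enters (7) only through the input directions of its unstable zeros. For $m=1$ it does not enter at all, and (7) reads
$$\limsup_{\sigma\to0}\ \sigma^{-2}E\operatorname{var}(\delta\mid\delta+\sigma\eta)<1 .$$
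The left side is the upper MMSE dimension of Wu and Verdú [18].

Two inequalities help in checking (7). Let $\varphi$ be the standard normal density, $b$ a real unit vector and $\delta_*\in\mathbb R^m$. Correlating $b^T\eta$ with the sign of $b^T(\delta+\sigma\eta-\delta_*)$ and applying Cauchy–Schwarz gives
$$b^TJ(\sigma)b\ \ge\ \big(2E\varphi(|\delta-\delta_*|/\sigma)\big)^2.\tag{8}$$
So an atom of mass $\alpha$ gives $J(\sigma)\ge(2/\pi)\alpha^2I$. Any atom, however light, therefore implies (7), however unstable the zeros.

Next, integrating the directional derivative of the density bounds the total variation distance under translation:
$$\mathrm{TV}(\delta+\sigma\eta,\ \delta+\sigma\eta+\sigma v)\le\tfrac12\sqrt{v^TJ(\sigma)v}.\tag{9}$$
This shows that atoms are not necessary. For the middle-thirds Cantor law, take $3^{-k}$ comparable to a fixed large multiple of $\sigma$. A shift by $3^{-k}$ moves most of the mass of $\delta+\sigma\eta$ from the level-$k$ intervals into the gaps, so (7) holds.

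### 3.3 Disturbances of unknown law

Theorem 1 requires knowledge of the law and does not say how large $q$ may be. For laws with atoms we can remove both limitations, under the following condition.

**Assumption 3.** No zero lies on the unit circle, and no ratio of two distinct unstable zeros is a root of unity.

Set
$$\tau_N=N^{n+1},\qquad r_N=\Lambda^Ne^{\sqrt N}.$$
At time $t$, the *cluster filter* proceeds as follows.

1. For each window length $N\le t$, find $(\vartheta_N,\chi_N)\in\mathcal V\times\mathbb R^m$ maximizing the number of $k\le N$ with $|u_k(\vartheta_N)-\chi_N|\le\tau_N$. Call these indices the *winning cluster*. For $N>t$, put $\vartheta_N=0$.
2. Let $\mathcal T_N\subset\mathcal V$ be the closed ball with centre $\vartheta_N$ and radius $r_N$.
3. Take the least $N$ for which $\bigcap_{N'\ge N}\mathcal T_{N'}$ is nonempty, and a point $\hat\xi_t$ of this intersection. Output $\hat x_{t|t}=\bar x_t+\hat\xi_t$.

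Ties are broken by any fixed measurable rule. The filter selects the drift that makes the corrected input repeat one value as often as possible. It depends only on $A$, $G$ and $C$. Step 3 is a form of Lepskii's method [19].

**Theorem 2.** *Let Assumptions 1–3 hold and let $q>0$. Let $\rho$ be the mass of $\mu$ that is not carried by atoms, and let $\rho_c\le\rho$ be the mass of its absolutely continuous part.*

*(a) If $\rho\Lambda^q<1$, the cluster filter is $q$-stable on $\mathcal I(\mu)$.*

*(b) If $\rho_c\Lambda^q\ge1$, no filter, even an informed one, is $q$-stable on $\mathcal I(\mu)$.*

*In particular, if $\mu$ is a mixture of a discrete law and a density, the error covariance can be bounded uniformly in $t$ and $D$ if and only if $\rho\Lambda^2<1$.*

For these mixtures, knowing the law does not improve the threshold. The reason is that a badly wrong drift can create a cluster only if a long subsequence of the true disturbance converges geometrically. Exchangeability makes this super-exponentially unlikely, whatever the law.

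### 3.4 Intermittent disturbances with arbitrary values

We now drop every assumption on the nonzero values of $d_t$, which brings the problem closest to the model-free premise of SISE.

**Theorem 3.** *Let Assumptions 1–3 hold, with $q>0$ and $0<\rho\le1$. If*
$$\rho<\tfrac12\quad\text{and}\quad 2\sqrt{\rho(1-\rho)}\;\Lambda^q<1,\tag{10}$$
*then the cluster filter is $q$-stable on $\mathcal S(\rho)$. Otherwise no filter is $q$-stable on $\mathcal S(\rho)$.*

Here the disturbance can imitate the zero dynamics, so the filter needs a window in which most samples are inactive. A limit of one half is familiar from estimation with attacked sensors [21]. The second condition in (10) weighs the time needed to find such a window against the growth of the drift.

## 4 Nonzero direct feedthrough

**Assumption 4.** $\operatorname{rank}H=m$.

Write $v_t=v_t'+v_t''$, with independent white Gaussian terms of covariance $R/2$. Adjoin to (2) the state
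$$s_{t+1}=Cx_t+Hd_t+v_t',\qquad s_0=0,$$
and regard $y_t=s_{t+1}+v_t''$ as the output at time $t+1$. The initial output of this extended system carries no information and may be set to zero.

**Theorem 4.** *Theorems 1–3 hold with Assumption 4 in place of $H=0$ and Assumption 2, when the filters are built for the extended system.*

*Proof.* The extended system has no feedthrough. Its output matrix times its input matrix is $H$, so it satisfies Assumption 2. The eigenvector tests show that it inherits Assumption 1. Its zero equations force $s=0$ and then reduce to (3), so the zeros and $\mathcal B$ are unchanged.

A filter for the extended system estimates $x_t$ from $\mathbf Y^{t-1}$, which proves the positive statements. Conversely, a filter for (2) gives the estimates $A\hat x_{t|t}+GH^+(y_t-C\hat x_{t|t})$ of $x_{t+1}$ and $y_t$ of $s_{t+1}$. Their errors are fixed linear functions of $x_t-\hat x_{t|t}$ and the noises. So the impossibility statements transfer as well. $\square$

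## 5 Upshots

### 5.1 Atoms as surplus measurements

In [1], measurements beyond the first $m$ can stabilize SISE by making the zero dynamics detectable. Atoms have the same effect.

Suppose that the components of $\delta$ are independent, and that each has either an atom or a density of finite variance. Then $J(\sigma)$ is diagonal. Entries of the first kind are bounded below, by (8). Entries of the second kind tend to zero, because such laws have MMSE dimension one [18]. So (7) holds exactly when no $b\in\mathcal B$ vanishes on all the channels with atoms.

Equivalently, delete the channels with atoms and apply the ordinary SISE stability test to the system that remains. For the existence of some bounded moment, such a channel is as good as a measured one.

### 5.2 Intermittent observations

Suppose that $\mu$ is an atom at zero mixed with a density, and that the filter is told when $d_t=0$. At those times $\bar d_t$ is a noisy measurement of $-K\xi_t$. At other times it is effectively erased when $D$ is large. This is the problem of Sinopoli et al. [16], posed for the zero dynamics. Park and Sahai [17] show that its critical erasure probability is $\Lambda^{-2}$ when no eigenvalue ratio is a nontrivial root of unity.

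Theorem 2 reaches the same threshold without knowledge of the erasure times, the atom or the density. Theorem 3 shows that this depends on the disturbance values being i.i.d. For system (1), with noises satisfying Assumption 1, bounded covariance is attainable exactly in the following ranges.

| Disturbance, active with probability $\rho$ | Range |
|---|---|
| i.i.d. values with a density, any scale | $\rho<1/4$ |
| arbitrary values | $\rho<(4-\sqrt{15})/8\approx0.016$ |

The root-of-unity condition cannot simply be omitted. The system $y_t=d_{t-1}-4d_{t-3}$ has zeros $\pm2$ and an output-nulling input supported on alternate samples. The proof of Theorem 2(b), applied to that input, gives the stronger necessary condition $\sqrt{\rho_c}\,2^q<1$.

## 6 System inversion and nonlinear correction

The filters here retain the system inverse identified in [1] and estimate its drift from the implausibility of the inputs it produces. For i.i.d. disturbances, Theorem 1 says exactly when this is possible. Under Assumption 3, Theorems 2 and 3 determine the attainable moments for discrete-plus-density laws and for intermittent disturbances.

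These are results on attainability. The filters store the whole record, and we make no claim of numerical efficiency. We have not determined the exact moment thresholds for laws with a singular continuous part, or for systems that violate Assumption 3.

## 7 Appendix

The positive constants $c$ and $\kappa$ may change from line to line. They do not depend on $t$, on $N$, or on the disturbance within the class considered. The same applies to the phrase "for large $N$". A probability is *negligible* if it is $O(e^{-\lambda N})$ for every $\lambda$, with the same uniformity.

### Proof of Lemma 1

Put $\tilde x_t=x_t-\bar x_t$. As in (4), $\bar d_t=d_t-K\tilde x_t+\nu_t$. Hence
$$\tilde x_{t+1}=(\bar A-LC)\tilde x_t+w_t-G\nu_t-Lv_t,$$
in which $d_t$ does not appear. By the choice of $L$, $\tilde x_t-\xi_t$ has bounded covariance. Since $C\mathcal V=0$, we get $\xi_{t+1}=Z\xi_t+\omega_t$, where $\omega_t$ has bounded covariance. Therefore
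$$\xi_{t-k}=Z^{-k}\xi_t-\sum_{i=1}^kZ^{-i}\omega_{t-k+i-1},\qquad \|Z^{-i}\|\le\kappa i^{n-1}.$$
Substituting into $\bar d_{t-k}$ gives (6) and the bound on $e_k$. Taking $k=t$ bounds $Z^{-t}\xi_t$. All these vectors are linear in $(x_0,w,v)$. $\square$

Two consequences are used below. First, by Gaussian tail bounds, the event
$$\mathcal G_N=\{|e_k|\le\tau_N\text{ for all }k\le N\},\qquad N\le t,$$
fails with negligible probability. Second, $\|Z^k\|\le\kappa N^n\Lambda^N$ for $0\le k\le N$, so
$$|\theta|>r_N\ \Longrightarrow\ |Z^{-k}\theta|\ge g_N:=cN^{-n}e^{\sqrt N}\qquad(0\le k\le N).\tag{11}$$
Note that $\tau_N/g_N\to0$.

### Combining windows

The next lemma converts an error exponent into a moment bound, as in anytime coding [20].

**Lemma 2.** *For $N\le t$, let $\mathcal T_N\subset\mathcal V$ be closed sets depending measurably on $\mathbf Y^t$. Suppose that no two points of $\mathcal T_N$ are at a distance in $(2r_N,2r_{N+1}]$, and that $P(\xi_t\notin\mathcal T_N)\le\kappa\gamma^N$ with $0<\gamma<1$. For $N>t$, let $\mathcal T_N$ be the closed ball of radius $r_N$ about zero. Then Step 3 of the cluster filter, applied to these sets, gives a $q$-stable filter whenever $\gamma\Lambda^q<1$.*

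*Proof.* The balls for $N>t$ have the distance property. By (11) and Lemma 1, they miss $\xi_t$ with negligible probability. The intersection in Step 3 is compact, and it is nonempty for $N=t+1$. Its lexicographically least point is a measurable choice.

Suppose that $\xi_t\in\mathcal T_{N'}$ for all $N'\ge N$. Then $\hat\xi_t$ also lies in all these sets. Since $r_{N'}\uparrow\infty$, the distance property gives $|\hat\xi_t-\xi_t|\le2r_N$. Thus $P(|\hat\xi_t-\xi_t|>2r_N)\le\kappa\gamma^N$, and
$$E|\hat\xi_t-\xi_t|^q\le(2r_1)^q+\kappa\sum_N r_{N+1}^q\gamma^N<\infty .$$
The remaining error $x_t-\bar x_t-\xi_t$ is controlled by Lemma 1. $\square$

### Null trajectories

Let $\zeta$ be the standard white Gaussian sequence that generates $(w,v)$ through $Q^{1/2}$ and $R^{1/2}$. A *null trajectory* is a solution $(\Delta x,\Delta d,\Delta\zeta)$ of (2) on $[0,t]$ with zero initial state and zero output.

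Let $(z,a,b)$ satisfy (3) with $|z|\ge1$. Since $b=Ka\ne0$, we may choose the phase so that $\operatorname{Re}a\ne0$. For $0\le k\le t-n$, set
$$\Delta x_s=\operatorname{Re}(z^{s-t}a)\quad(t-k\le s\le t),\qquad \Delta d_s=\operatorname{Re}(z^{s-t}b)\quad(t-k\le s<t).$$
During the preceding $n$ steps, use $w$ to steer the state from zero to $\operatorname{Re}(z^{-k}a)$, and use $v$ to cancel the output. Assumption 1 permits both. Set everything else to zero. This gives a null trajectory $\Delta^k$ with
$$\Delta x_t=\operatorname{Re}a,\qquad \|\Delta\zeta\|_{\ell^2}\le\kappa|z|^{-k}.\tag{12}$$
Its input is supported on $[t-k,t-1]$ and its noise on $[t-k-n,t-k-1]$.

The *overlap* of two laws is the mass of their minimum, which equals $1-\mathrm{TV}$. The overlap of two product laws is at least the product of the overlaps of the factors. We use Le Cam's two-point argument in the following form.

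**Lemma 3.** *Let $\Delta$ be a deterministic null trajectory. Let $\Omega$ be the overlap between the law of $(x_0,d,\zeta)$ and its translate by $(0,\Delta d,\Delta\zeta)$. Every filter satisfies*
$$P\big(|x_t-\hat x_{t|t}|\ge|\Delta x_t|/2\big)\ge\Omega/2.$$

*Proof.* A realization and its translate give the same outputs, while their states differ by $\Delta x_t$. So at least one of them lies in the stated event. Integrate this fact against the minimum of the law and its backward translate. $\square$

The proof does not require $\zeta$ to be white.

### Proof of Theorem 1

Statement 1 implies statement 2 by Markov's inequality.

**Statement 2 implies (7).** Suppose that (7) fails. Since $\mathcal B$ is compact and $J\le I$, there are an unstable zero $(z,a,b)$ and a sequence $\sigma_i\to0$ with $b^*J(\sigma_i)b\to0$.

We first move a little of the noise into the disturbance. After an input impulse, $w$ can return the state to zero within $n$ steps while $v$ cancels the output. By superposition there are causal finite-impulse-response operators $\mathcal X$ and $\mathcal F$ such that $(\mathcal Xu,u,\mathcal Fu)$ is a null trajectory for every input sequence $u$.

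Fix $\alpha>0$ with $\alpha^2\|\mathcal F\|^2\le1/2$. We may realize the noise as $\zeta=\zeta'-\alpha\mathcal F\eta$. Here $\{\eta_s\}$ is standard white Gaussian, and $\zeta'$ is independent Gaussian with covariance $I-\alpha^2\mathcal F\mathcal F^T\ge I/2$. The same output is then generated by
$$x'=x+\alpha\mathcal X\eta,\qquad d'=d+\alpha\eta,\qquad \zeta'.$$
The sequence $d'$ is i.i.d. and independent of $\zeta'$. The difference $x'_t-x_t$ has bounded covariance.

Fix an integer $j$ and let $t\ge jn$. Consider the null trajectory
$$\Delta=j^{-3/4}\sum_{l=0}^{j-1}\Delta^{ln}.$$
The noises of its terms have disjoint supports. So (12) gives $|\Delta x_t|=j^{1/4}|\operatorname{Re}a|$ and $\|\Delta\zeta\|\le\kappa j^{-1/4}$. Translating $\zeta'$ by $\Delta\zeta$ therefore costs at most $\kappa j^{-1/4}$ in total variation.

Take $D=\alpha^2/\sigma_i^2$, so that $d'_s=\sqrt D(\delta_s+\sigma_i\eta_s)$. Fewer than $jn$ of the $\Delta d_s$ are nonzero. Each is the real part of a multiple of $b$ of modulus at most $j^{1/4}$. By (9), the cost of translating $d'$ tends to zero as $i\to\infty$, uniformly in $t$. For large $i$, Lemma 3 gives
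$$P\big(|x_t'-\hat x_{t|t}|\ge j^{1/4}|\operatorname{Re}a|/2\big)\ge\tfrac12-\kappa j^{-1/4}$$
for every filter and every $t\ge jn$. Since $j$ is arbitrary and $x_t'-x_t$ has bounded covariance, statement 2 fails.

**(7) implies statement 1.** Let $\mathbf d\in\mathbb R^{mn}$ stack $n$ independent copies of $d=\sqrt D\delta$. Let $O$ stack $KZ^{-1},\dots,KZ^{-n}$.

*Step 1: detecting one drift.* We claim that there is $\epsilon_0>0$ with the following property. For every $D$ and every nonzero $\theta\in\mathcal V$, some $\phi_\theta:\mathbb R^{mn}\to[-1,1]$ with Lipschitz constant at most $1/|\theta|$ satisfies
$$E\phi_\theta(\mathbf d+O\theta)-E\phi_\theta(\mathbf d)\ge\epsilon_0.\tag{13}$$

Let $\mathcal J$ be the closure of $\{J(\sigma):\sigma>0\}$. Condition (7) for small $\sigma$, and (8) for the remaining $\sigma$, show that $Jb\ne0$ for all $J\in\mathcal J$ and $b\in\mathcal B$. So $[Z^{-1},JK]$ is observable for every $J\in\mathcal J$. By compactness, there is $c_0>0$ with
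$$\max_{1\le i\le n}|JKZ^{-i}\theta|\ge c_0|\theta|\qquad(J\in\mathcal J,\ \theta\in\mathcal V).\tag{14}$$

Put $\kappa_0=\max_{1\le i\le n}\|KZ^{-i}\|$ and $\epsilon_B^2=E(|\eta|-B)_+^2$. Choose $B>0$ and $\alpha>0$ so that
$$\epsilon_B\kappa_0\le c_0/4,\qquad \alpha\le\min\{1,\ 1/\kappa_0,\ c_0/(4\sqrt m\,\kappa_0^2)\}.$$
Set $s=|\theta|/\alpha$ and $\psi(d+s\eta)=E[\eta\mid d+s\eta]$. Then $E[\psi\,\eta^T]=J$, where $J=J(s/\sqrt D)$.

Let $\psi_B$ be the radial projection of $\psi$ onto the ball of radius $B$. Jensen's inequality gives $E|\psi-\psi_B|^2\le\epsilon_B^2$ and $E|\psi_B|^2\le m$. The function $f(u)=E\psi_B(u+s\eta)$ is bounded by $B$ and has Lipschitz constant at most $B/s$. A Gaussian change of measure gives
$$Ef(d+sv)-Ef(d)=E\big[\psi_B(d+s\eta)\,(e^{v^T\eta-|v|^2/2}-1)\big].$$
For $|v|\le1$,
$$E\big(e^{v^T\eta-|v|^2/2}-1-v^T\eta\big)^2=e^{|v|^2}-1-|v|^2\le|v|^4.$$
Hence, by Cauchy–Schwarz,
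$$|Ef(d+sv)-Ef(d)-Jv|\le\epsilon_B|v|+\sqrt m\,|v|^2 .$$

Take $i$ attaining the maximum in (14), and $v=KZ^{-i}\theta/s$. Then $|v|\le\kappa_0\alpha\le1$ and $|Jv|\ge c_0\alpha$, while the last bound is at most $c_0\alpha/2$. Let $\phi_\theta$ be the component of $f/B$ along $Jv$, applied to the $i$th entry of the stack. This proves (13) with $\epsilon_0=c_0\alpha/(2B)$.

*Step 2: polynomially many drifts suffice.* Let $j=\lfloor N/n\rfloor$, and write $\theta_l=Z^{-ln}\theta$ for $0\le l<j$. On the shell
$$\mathcal A_N=\{\theta\in\mathcal V:2r_N<|\theta|\le2r_{N+1}\}$$
we have $g_N\le|\theta_l|\le e^{\kappa N}$.

Put $h=\epsilon_0/(8\|O\|)$. Compare each coordinate of each $\theta_l$ with the $O(N)$ numbers $\pm(1+h)^i$, $i\ge0$, needed to reach $\pm e^{\kappa N}$. These comparisons are the signs of $O(N^2)$ affine functions on a space of dimension at most $n$. They therefore have $O(N^{2n})$ sign patterns. Let $\mathcal M_N$ contain one point of $\mathcal A_N$ for each pattern occurring there. If $\theta,\theta'\in\mathcal A_N$ have the same pattern then, for large $N$,
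$$|\theta_l'-\theta_l|\le2\sqrt n+h|\theta_l|\le2h|\theta_l|\qquad(0\le l<j).\tag{15}$$

*Step 3: the tests.* Let $U_l(\vartheta)$ stack $u_{ln+1}(\vartheta),\dots,u_{ln+n}(\vartheta)$. For large $N\le t$, let $\mathcal T_N$ consist of those $\vartheta$ for which
$$\Big|\frac1j\sum_{l<j}\big[\phi_{\theta_l}(U_l(\vartheta)+\iota O\theta_l)-E\phi_{\theta_l}(\mathbf d+\iota O\theta_l)\big]\Big|\le\frac{\epsilon_0}4\tag{16}$$
for all $\theta\in\mathcal M_N$ and $\iota\in\{0,1\}$. For the finitely many smaller $N\le t$, let $\mathcal T_N$ be empty.

Suppose that $\vartheta,\vartheta'\in\mathcal T_N$ and $\theta'=\vartheta'-\vartheta\in\mathcal A_N$. Let $\theta\in\mathcal M_N$ share the pattern of $\theta'$. Apply (16) to $\vartheta$ with $\iota=1$ and to $\vartheta'$ with $\iota=0$. With (13), this gives
$$\frac1j\sum_{l<j}\big[\phi_{\theta_l}(U_l(\vartheta)+O\theta_l)-\phi_{\theta_l}(U_l(\vartheta'))\big]\ge\frac{\epsilon_0}2 .$$
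But $U_l(\vartheta')=U_l(\vartheta)+O\theta_l'$. By (15), each summand is at most $2h\|O\|=\epsilon_0/4$. This contradiction proves the distance property of Lemma 2.

Finally, take $\vartheta=\xi_t$. On $\mathcal G_N$, (6) shows that $U_l(\xi_t)$ is within $\sqrt n\,\tau_N$ of the corresponding block of true disturbances. Replacing it by that block changes each summand in (16) by at most $\sqrt n\,\tau_N/g_N\le\epsilon_0/8$. The true blocks are independent copies of $\mathbf d$. Hoeffding's inequality therefore gives
$$P(\xi_t\notin\mathcal T_N)\le P(\mathcal G_N^c)+4|\mathcal M_N|e^{-j\epsilon_0^2/128}\le\kappa\gamma^N$$
for some $\gamma<1$. Lemma 2 applies for small $q>0$. $\square$

### False clusters

Assumptions 1–3 hold from here on, so $\Lambda>1$ and $Z^{-1}$ is stable.

We use Szemerédi's theorem [22]: given $\epsilon>0$ and $n$, there is $\ell$ such that every subset of $\ell$ consecutive integers with at least $\epsilon\ell$ elements contains an $n$-term arithmetic progression. Arithmetic progressions were applied to observability by Babaali and Egerstedt [23].

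**Lemma 4.** *For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $N$ and every nonzero $\theta\in\mathcal V$, all but at most $\epsilon N$ of the indices $k\le N$ satisfy*
$$|KZ^{-k}\theta|\ge c_\epsilon|Z^{-k}\theta|.\tag{17}$$

*Proof.* Take $\ell$ from Szemerédi's theorem for density $\epsilon/2$. For $1\le s\le\ell$, the map $z\mapsto z^{-s}$ is injective on the spectrum of $Z$, by Assumption 3, and has nonzero derivative there. So $Z^{-s}$ has the same eigenvectors as $Z$, and $[Z^{-s},K]$ is observable. By compactness there is $c_\epsilon>0$ with
$$\max_{0\le i<n}\frac{|KZ^{-is}\theta|}{|Z^{-is}\theta|}\ge c_\epsilon\qquad(\theta\ne0,\ 1\le s\le\ell).$$
Apply this to $Z^{-k}\theta$. It shows that the indices violating (17) contain no $n$-term progression of step at most $\ell$. Each block of length $\ell$ thus contains fewer than $\epsilon\ell/2$ of them. For $N\ge\ell$, at most $2N/\ell$ blocks cover the window. $\square$

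Call a sequence $p_1,\dots,p_s$ in $\mathbb R^m$ a *funnel* if, for some $\chi$,
$$0<|p_{i+1}-\chi|\le\tfrac14|p_i-\chi|\qquad(1\le i<s).$$
The points of a funnel are distinct.

**Lemma 5.** *For each $\epsilon>0$ there is $\epsilon'>0$ such that the following holds for large $N\le t$. Suppose that $\mathcal G_N$ occurs and $|\vartheta_N-\xi_t|>r_N$. Then any set of at least $2\epsilon N$ indices in the winning cluster contains $k_1<\dots<k_s$, with $s=\lceil\epsilon'N\rceil$, for which $d_{t-k_1},\dots,d_{t-k_s}$ is a funnel.*

*Proof.* Put $\theta=\vartheta_N-\xi_t$. By (6), each index of the winning cluster satisfies
$$|d_{t-k}-\chi_N+KZ^{-k}\theta|\le2\tau_N.$$
At least $\epsilon N$ of the given indices also satisfy (17). For these, (11) gives, when $N$ is large,
$$\tfrac12c_\epsilon|Z^{-k}\theta|\le|d_{t-k}-\chi_N|\le2\|K\|\,|Z^{-k}\theta| .$$
Choose $\ell'$ with $\|Z^{-i}\|\le c_\epsilon/(16\|K\|)$ for all $i\ge\ell'$. Keeping every $\ell'$th of these indices produces a funnel about $\chi_N$. Take $\epsilon'=\epsilon/\ell'$. $\square$

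### Proof of Theorem 2

**(a)** Choose $\rho_1>\rho$ with $\rho_1\Lambda^q<1$, and a finite set $F$ of atoms with $\mu(F)\ge1-\rho_1$. Let $\mathcal H_N$ be the event that some atom of $F$ occurs at least $2\epsilon N$ times among $\delta_{t-1},\dots,\delta_{t-N}$.

If $\mathcal H_N$ fails, fewer than $2\epsilon|F|N$ of these samples lie in $F$. Chernoff's bound gives $P(\mathcal H_N^c)\le\gamma^N$, where $\gamma\to\rho_1$ as $\epsilon\to0$. Fix $\epsilon$ so that $\gamma\Lambda^q<1$.

On $\mathcal G_N\cap\mathcal H_N$, the candidate $\xi_t$ has a cluster of size at least $2\epsilon N$, so the winning cluster is at least this large. If also $\xi_t\notin\mathcal T_N$, Lemma 5 shows that $d_{t-1},\dots,d_{t-N}$ has a subsequence of length $s=\lceil\epsilon'N\rceil$ that is a funnel.

In a funnel with $s\ge3$, put $\lambda=|p_1-\chi|$. The point $p_1$ is at least $3\lambda/4$ from every other point, while the others are within $\lambda/2$ of each other. So $p_1$ is the unique point whose nearest neighbour is farthest away. This description does not involve $\chi$. Removing $p_1$ and repeating shows that at most two of the $s!$ orderings of any $s$ points are funnels.

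By exchangeability, a prescribed subsequence is therefore a funnel with probability at most $2/s!$. There are at most $2^N$ subsequences. Thus, for large $N$,
$$P(\xi_t\notin\mathcal T_N)\le P(\mathcal G_N^c)+\gamma^N+\frac{2^{N+1}}{\lceil\epsilon'N\rceil!}.$$
The first and last terms are negligible. Balls of radius $r_N$ have the required distance property, so Lemma 2 completes the proof.

**(b)** Take a zero with $|z|=\Lambda$. Fix $j$ and let $t\ge j+n$. For $1\le k\le j$, use the null trajectory $\Lambda^k\Delta^k$. By (12) its noise has bounded norm. So the overlap of the noise law with its translate is at least some $c>0$, independent of $k$.

The trajectory shifts at most $k$ of the $\delta_s$, each by $O(\Lambda^j/\sqrt D)$. Translation is continuous in $L^1$, so each of their overlaps has lower limit at least $\rho_c$ as $D\to\infty$. For large $D$, Lemma 3 gives
$$P\big(|x_t-\hat x_{t|t}|\ge\Lambda^k|\operatorname{Re}a|/2\big)\ge c\rho_c^k\qquad(1\le k\le j).$$
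Consequently
$$E|x_t-\hat x_{t|t}|^q\ge c\sum_{k=1}^j(\rho_c\Lambda^q)^k\ge cj,$$
with $c$ independent of $j$. Since $j$ is arbitrary, no informed filter is $q$-stable. $\square$

### Proof of Theorem 3

**Sufficiency.** Assume (10). Let $\mathcal H_N$ now be the event that at least $(\frac12+\epsilon)N$ of the flags $\beta_{t-1},\dots,\beta_{t-N}$ are zero. Since $\rho<1/2$, Chernoff's bound gives $P(\mathcal H_N^c)\le\gamma^N$, where $\gamma\to2\sqrt{\rho(1-\rho)}$ as $\epsilon\to0$. Fix $\epsilon$ so that $\gamma\Lambda^q<1$.

On $\mathcal G_N\cap\mathcal H_N$, the winning cluster has at least $(\frac12+\epsilon)N$ indices. At least $2\epsilon N$ of them therefore have $d_{t-k}=0$. These cannot contain a funnel of length two or more, because the points of a funnel are distinct. For large $N$, Lemma 5 gives $\xi_t\in\mathcal T_N$ on this event. Lemma 2 now applies.

**Necessity.** First suppose that $\rho<1/2$ and $4\rho(1-\rho)\Lambda^{2q}\ge1$. For $t\ge n$, let $T$ be the largest $k\le t-n$ such that exactly half of $\beta_{t-1},\dots,\beta_{t-k}$ equal one. The value $T=0$ is allowed.

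Let $\beta^*$ be obtained from $\beta$ by complementing those $T$ flags. This preserves the number of ones in every window of length at least $T$. So $\beta\mapsto\beta^*$ is an involution that preserves both $T$ and the probability of each pattern.

Take a zero with $|z|=\Lambda$. On $\{T=k\}$, let $\Delta=\Lambda^k\Delta^k$, and define two members of $\mathcal S(\rho)$ by
$$d_s^\pm(\beta)=\pm\beta_s\Delta d_s .$$
Then $d^-(\beta)+\Delta d=d^+(\beta^*)$. Hence $(d^-(\beta),\zeta)$ and $(d^+(\beta^*),\zeta+\Delta\zeta)$ give identical outputs, and their states at time $t$ differ by $\Lambda^k\operatorname{Re}a$.

The laws of $\zeta$ and $\zeta+\Delta\zeta$ have overlap at least $c$. Apply the argument of Lemma 3 to each pair $(\beta,\beta^*)$ and average over $\beta$. Writing $E^\pm$ for expectation under $d^\pm$, we obtain
$$E^+|x_t-\hat x_{t|t}|^q+E^-|x_t-\hat x_{t|t}|^q\ \ge\ c\sum_k\Lambda^{qk}P(T=k).$$

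The random walk with steps $2\beta_s-1$ never returns to its starting point with probability $1-2\rho$. For $2i\le t-n$, it follows that
$$P(T=2i)\ge(1-2\rho)\binom{2i}{i}\big(\rho(1-\rho)\big)^i\ge(1-2\rho)\frac{\big(4\rho(1-\rho)\big)^i}{2i+1}.$$
The sum of the two moments is therefore at least $c\sum_{2i\le t-n}(2i+1)^{-1}$, which diverges with $t$. No filter is $q$-stable.

Finally, suppose that $\rho\ge1/2$. Since $\Lambda>1$, there is $\rho'<1/2$ with $4\rho'(1-\rho')\Lambda^{2q}\ge1$. Setting further flags to one at random shows that $\mathcal S(\rho')\subset\mathcal S(\rho)$, so the previous case applies. $\square$

## References

[1] M.A. Abooshahab, M.M.J. Alyaseen, R.R. Bitmead and M. Hovd. Simultaneous input & state estimation, singular filtering and stability. arXiv:2008.09217, 2020.

[2] P.K. Kitanidis. Unbiased minimum-variance linear state estimation. *Automatica*, 23:775–778, 1987.

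[3] S. Gillijns and B. De Moor. Unbiased minimum-variance input and state estimation for linear discrete-time systems. *Automatica*, 43:111–116, 2007.

[4] S.Z. Yong, M. Zhu and E. Frazzoli. A unified filter for simultaneous input and state estimation of linear discrete-time stochastic systems. *Automatica*, 63:321–329, 2016.

[5] R.R. Bitmead, M. Hovd and M.A. Abooshahab. A Kalman-filtering derivation of simultaneous input and state estimation. *Automatica*, 108:108478, 2019.

[6] M.L.J. Hautus. Strong detectability and observers. *Linear Algebra and its Applications*, 50:353–368, 1983.

[7] G. Marro and E. Zattoni. Unknown-state, unknown-input reconstruction in discrete-time nonminimum-phase systems: geometric methods. *Automatica*, 46:815–822, 2010.

[8] H. Kwakernaak and R. Sivan. The maximally achievable accuracy of linear optimal regulators and linear optimal filters. *IEEE Trans. Automatic Control*, 17:79–86, 1972.

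[9] R. van Handel. When do nonlinear filters achieve maximal accuracy? arXiv:0901.1084, 2009.

[10] M. Kanter. Lower bounds for nonlinear prediction error in moving average processes. *Annals of Probability*, 7:128–138, 1979.

[11] L.A. Shepp, D. Slepian and A.D. Wyner. On prediction of moving-average processes. *Bell System Technical Journal*, 59:367–415, 1980.

[12] G.D. Forney. Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference. *IEEE Trans. Information Theory*, 18:363–378, 1972.

[13] J. Kormylo and J.M. Mendel. Maximum likelihood detection and estimation of Bernoulli–Gaussian processes. *IEEE Trans. Information Theory*, 28:482–488, 1982.

[14] S. Sefati, N.J. Cowan and R. Vidal. Linear systems with sparse inputs: observability and input recovery. *American Control Conference*, 2015.

[15] L. Ballotta, G. Joseph et al. Sparsity in control problems: recent trends and open challenges. arXiv:2610.09787, 2026.

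[16] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M.I. Jordan and S.S. Sastry. Kalman filtering with intermittent observations. *IEEE Trans. Automatic Control*, 49:1453–1464, 2004.

[17] S.Y. Park and A. Sahai. Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling. *American Control Conference*, 2011.

[18] Y. Wu and S. Verdú. MMSE dimension. *IEEE Trans. Information Theory*, 57:4857–4879, 2011.

[19] O.V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35:454–466, 1990.

[20] A. Sahai and S. Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I. *IEEE Trans. Information Theory*, 52:3369–3395, 2006.

[21] H. Fawzi, P. Tabuada and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automatic Control*, 59:1454–1467, 2014.

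[22] E. Szemerédi. On sets of integers containing no $k$ elements in arithmetic progression. *Acta Arithmetica*, 27:199–245, 1975.

[23] M. Babaali and M. Egerstedt. Nonpathological sampling of switched linear systems. *IEEE Trans. Automatic Control*, 50, 2005.
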